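# Spectral-Norm Bounds for the Local Minima of $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means cost of a mixture has spurious local minima even when the components are far apart. Qian, Zhang and Chen [QZC22] showed that these minima are built from two patterns: several centers share one cluster, or one center sits at the average of several clusters. Their theorem covers balanced mixtures of balls or spherical Gaussians. It needs a separation of order at least $k^4$ cluster radii, and both the separation and the error grow with the diameter of the mixture.

We determine how much separation this structure requires. A separation of $O(k\sigma)$ suffices, where $\sigma$ is the isoperimetric scale of a component. For a Gaussian, this is its largest directional standard deviation, up to a constant. Neither the dimension nor the diameter appears, and the linear dependence on $k$ is optimal. At smaller separations we count the violations. For $R\ge C\sigma\sqrt{k\log k}$, a local minimum splits at most $O((k\sigma/R)^2)$ clusters that are $R$-far from all its centers, and this is also optimal. The results extend to unequal weights, general covariances, a misspecified number of centers and finite samples. The proofs carry the spectral-norm method of Awasthi and Sheffet [AS12] over to the boundaries of the Voronoi cells.

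## 1 Introduction

Most provable algorithms for clustering separated data start by finding good initial centers, and then improve them locally [KK10, AS12]. In practice local search is often run from a poor start, and it stops at a local minimum. One would like to know what such a minimum says about the true clusters.

Qian, Zhang and Chen [QZC22] gave an answer. Let $f=\sum_{s=1}^k w_sf_s$ be a mixture density on $\mathbb R^d$ whose components, or *clusters*, have means $\mu_1,\dots,\mu_k$. The cost of centers $\nu=(\nu_1,\dots,\nu_m)$ is
$$\Phi(\nu)=\int\min_i\|x-\nu_i\|^2f(x)\,dx .$$
They take $m=k$ and equal weights. They prove that in any local minimum, apart from centers serving little mass, the centers and clusters fall into groups of two kinds.

**Definition.** A *many-fit-one* group consists of one cluster and one or more centers close to its mean. A *one-fit-many* group consists of two or more clusters and one center close to the average of their means.

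Their theorem leaves open how far apart the clusters must be. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between the means. For uniform distributions on balls of radius $r$ they require, up to constants,
$$\Delta\ \gtrsim\ k^2\sqrt{r\Delta_{\max}},$$
and "close" means within $O(k^2\sqrt{r\Delta_{\max}})$. In particular $\Delta\gtrsim k^4r$. For spherical Gaussians, the role of $r$ is played by at least $\sqrt{\min\{k,d\}}$ standard deviations. The condition is therefore expensive when $k$ is large. It can also be violated just by moving one cluster further away.

### 1.1 Our Contribution

**Our Separation Condition.** We measure a cluster by its Cheeger constant. We assume that for each $s$ and each Lipschitz $g\ge0$ whose positive set has $f_s$-mass at most $1/2$,
$$\int g f_s\le\sigma\int\|\nabla g\|f_s .\tag{1}$$
This holds for $N(\mu,\Sigma)$ with $\sigma=\sqrt{\pi\|\Sigma\|/2}$, and for a ball of radius $r$ with $\sigma=O(r/\sqrt d)$. For equal weights and $m=k$, our separation condition is
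$$\Delta\ge128\,k\sigma .$$

**Our results.** Under this condition every local minimum consists of many-fit-one and one-fit-many groups, with error $O(k\sigma)$. Any remaining center serves an exponentially small mass. We also show that a one-fit-many center serves all but an $O(k\sigma/D)$ fraction of each of its clusters, where $D$ is its distance to that cluster. For balls, the separation improves on [QZC22] by a factor of order at least $k^3\sqrt d$.

This statement fails for standard Gaussians if $k$ is replaced by $o(k)$. Even its part about the locations of the centers needs a separation of order $k/\sqrt{\log k}$.

Below linear separation, the structure is lost gradually. Suppose $\Delta=c\sigma\sqrt k$, with $c$ at least a large multiple of $\sqrt{\log k}$. Then all but an $O(1/c^2)$ fraction of the clusters either have a center within $\Delta/4$ or give 99% of their mass to one center. At separation of order $\sigma\sqrt k$, a constant fraction may do neither.

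### 1.2 Notations and Preliminaries

Throughout, $k,m\ge2$, and $\rho=w_{\max}/w_{\min}$ is the ratio of the extreme weights. Besides (1), we assume that each $f_s$ is bounded, and that its discontinuities meet each hyperplane in a set of zero $(d-1)$-dimensional measure. We consider tuples of distinct centers. (A repeated center serving positive mass cannot occur in a local minimum, since separating the copies gives a first-order gain.)

Let $V_i$ be the Voronoi cell of $\nu_i$, and put
$$p_{si}=\int_{V_i}f_s,\qquad P_i=\sum_sw_sp_{si},\qquad D_{si}=\|\mu_s-\nu_i\|,\qquad \ell_{ij}=\|\nu_i-\nu_j\|.$$
Let $n_{ij}=(\nu_j-\nu_i)/\ell_{ij}$ and $u_{si}=(\mu_s-\nu_i)/D_{si}$, with $u_{si}=0$ if $D_{si}=0$. Center $i$ *owns* cluster $s$ if $p_{si}>1/2$, and $O_i$ is the set of clusters it owns. For a set $T$ of clusters, $w(T)$ is its total weight and $\mu(T)$ is the weighted average of its means.

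Let $F_{ij}$ be the set of points whose nearest centers are exactly $\nu_i$ and $\nu_j$. These facets cover $\partial V_i$ up to a set of zero surface measure. Our central object is the *boundary matrix*
$$H_i=\sum_{j\ne i}\frac1{\ell_{ij}}\int_{F_{ij}}(x-\nu_i)(x-\nu_i)^T f .$$

To accommodate finite samples we carry a slack parameter $0\le\gamma\le\min\{1/m,\,w_{\min}/2\}$. For local minima of $\Phi$ it is zero. Put $Q_i=P_i+\gamma$, so that $\sum_iQ_i\le2$.

**Definition.** The tuple $\nu$ is *$\gamma$-stable* if, for every $i$,
$$\Big\|\int_{V_i}(x-\nu_i)f\Big\|\le\gamma\sigma\qquad\text{and}\qquad\|H_i\|\le Q_i ,$$
where $\|H_i\|$ is the spectral norm.

**Basic Facts.** We use three facts, all proved in Appendix A. The first is a one-sided form of Pollard's formula for the Hessian of $\Phi$ [Pol82].

**Fact 1.1.** *If $\nu$ is a local minimum of $\Phi(\cdot)+\gamma\|\cdot-\nu^0\|^2$ and $\|\nu-\nu^0\|\le\sigma$, then $\nu$ is $\gamma$-stable. In particular, local minima of $\Phi$ are $0$-stable.*

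The other two are standard consequences of (1).

**Fact 1.2.** *Let $x\sim f_s$, let $v$ be a unit vector, and put $\psi=\langle x-\mu_s,v\rangle$. Every median of $\psi$ lies in $[-\sigma/2,\sigma/2]$, and $\mathbb E(\psi-t)_+\le\sigma e^{-t/\sigma}$ for $t\ge\sigma$. For any set $U$ of $f_s$-mass $p$,*
$$\Big|\int_U\psi f_s\Big|\le\sigma p\,(2+\ln(1/p)).$$

**Fact 1.3.** *Let $U=V_i$ if $s\notin O_i$, and $U=\mathbb R^d\setminus V_i$ otherwise. For every Lipschitz $g\ge0$,*
$$\int_Ugf_s\le\sigma\int_U\|\nabla g\|f_s+\sigma\int_{\partial V_i}gf_s .$$

### 1.3 Formal Description of Our Theorems

The upper bounds apply to every $\gamma$-stable tuple.

- **Part I** (Theorem 3.1) assumes $\Delta\ge128\rho^2\sigma\sqrt{k\max\{k,m\}}$. It places every cluster in a many-fit-one or one-fit-many group.
- **Part II** (Theorem 4.1) assumes no separation. Consider the clusters that are $R$-far from all centers and give at most $1-\epsilon$ of their mass to any one center. Above an explicit threshold on $R$, their squared weights sum to at most $(40\sigma/(\epsilon R))^2$.
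- **Lower bounds** (Theorems 5.1 and 5.2) use equally weighted standard Gaussians and $m=k$.

We make no claim of optimality in $\rho$, or in $m$ when $m\neq k$.

### 1.4 Organization and Proofs Overview

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 contain the two parts of the analysis, and Section 5 the lower bounds. Section 6 treats particular models and finite samples. Section 7 states an open problem.

**Proof outline for Section 3.** Awasthi and Sheffet start from a bound on the spectral norm of the centered data. They project onto a small subspace that preserves the distances in question, where that bound controls a sum of squares, and then apply Markov's inequality. Choosing a separate subspace for each pair of clusters is what saves them factors of $k$.

Fact 1.1 supplies a spectral-norm bound for a different set of points, those on the boundary of a cell. We treat it in the same way. Projecting onto the line from a center to a cluster shows that a cluster cannot be divided among distant centers. Projecting onto subspaces of dimension at most $k$ and $m$ shows that a center cannot be supported by small pieces of distant clusters. Fact 1.3 turns both statements about boundaries into statements about mass.

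**Proof outline for Section 4.** A cluster divided between two centers lies near their bisector. All such clusters therefore contribute to $H_i$ in the same direction $n_{ij}$, and they share a single budget. We charge each pair of centers in proportion to $Q_iQ_j$. These charges sum to a constant, whatever the number of centers.

## 2 Related Work

The closest work is [QZC22]. The two kinds of groups come from that paper, as does the idea that second-order optimality limits the mass of Voronoi boundaries. Our additions are the use of that limit as a spectral-norm bound, the projection arguments, and their combination with a dimension-free isoperimetric inequality.

Chen, Song, Xi and Zhang [CSXZ24] prove an analogous structure theorem for the Gaussian mixture likelihood, under a separation polynomial in the numbers of true and fitted components. Mena [Men26] builds on their description. Bad local optima of that objective were exhibited by Jin et al. [JZB+16]. We do not treat the likelihood. Hong et al. [HQCZ22] use the structure of [QZC22] to escape local minima by splitting and merging centers.

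Spectral-norm analyses of clustering go back to McSherry [McS01], who used low rank to pass from the spectral to the Frobenius norm. Kumar and Kannan [KK10] gave a deterministic framework, which [AS12] sharpened. These papers analyze algorithms with a spectral initialization, and do not describe arbitrary local minima.

## 3 Part I of the Analysis

Fix a $\gamma$-stable tuple $\nu$, and let $K=\sqrt{k\max\{k,m\}}$.

**Theorem 3.1.** *Let $\Lambda\ge16\rho\sigma K$, and assume $\Delta\ge8\rho\Lambda$. All the clusters, together with a subset of the centers, can be partitioned into groups of the following kinds.*

- *(Many-fit-one.) One cluster $s$, and one or more centers within $\Lambda$ of $\mu_s$.*
- *(One-fit-many.) One center $i$ and a set $T_i$ of at least two clusters, such that*
$$\|\nu_i-\mu(T_i)\|\le30\rho\sigma\sqrt m+\frac{2\rho\Lambda}{|T_i|}\le4\rho\Lambda,$$
*and $(1-p_{si})D_{si}\le\Lambda$ for every $s\in T_i$.*

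*Every center outside these groups has $P_i<\max\{\gamma,e^{-\Lambda/(2\sigma)}\}$.*

The theorem follows from two lemmas, one about a cluster and one about a center. Neither needs separation.

**Lemma 3.2.** *Let $\Lambda_s=2\sigma(2/w_s+4+\ln m)$. For every cluster $s$,*
$$\sum_{i:\,s\notin O_i}p_{si}D_{si}\le\Lambda_s-\sigma .$$
*If $i$ owns $s$, then $D_{si}\le D_{sj}+\sigma$ for every $j$, and $(1-p_{si})D_{si}\le\Lambda_s$.*

**Lemma 3.3.** *For every center $i$ with $P_i>0$,*
$$\Big\|\sum_{s\in O_i}w_s(\mu_s-\nu_i)\Big\|\le3\sigma\sqrt m\,Q_i,\tag{2}$$
$$\sum_{s\notin O_i}w_sp_{si}D_{si}\le2\sigma\sqrt{km}\,Q_i+\sigma P_i+\sigma P_i(2+\ln(1/P_i)).\tag{3}$$
*If each $f_s$ is supported within $r$ of $\mu_s$, the last term of (3) may be replaced by $rP_i$.*

**Proof of Lemma 3.2.** For each $i$ define
$$t_i(x)=\langle x-\nu_i,u_{si}\rangle,\qquad g_i=(t_i-D_{si}/2)_+ .$$
We claim that on $F_{ij}$,
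$$\ell_{ij}(g_i+g_j)\le t_i^2+t_j^2.\tag{4}$$
On this facet the quantity
$$\|x-\nu_i\|^2-\|x-\mu_s\|^2=2D_{si}(t_i-D_{si}/2)$$
is the same for $i$ and $j$. If it is not positive, then $g_i=g_j=0$. If it is positive, then $t_i=g_i+D_{si}/2$ and $t_j=g_j+D_{sj}/2$. The triangle and AM–GM inequalities then give
$$\ell_{ij}(g_i+g_j)\le(D_{si}+D_{sj})(g_i+g_j)\le\tfrac12(t_i+t_j)^2\le t_i^2+t_j^2 .$$

Divide (4) by $\ell_{ij}$ and integrate over all facets against $w_sf_s\le f$. This gives
$$w_s\sum_i\int_{\partial V_i}g_if_s\le\sum_iu_{si}^TH_iu_{si}\le\sum_iQ_i\le2 .$$
Each $g_i$ is 1-Lipschitz, so Fact 1.3 yields
$$\sum_{i:\,s\notin O_i}\int_{V_i}g_if_s\le\sigma(1+2/w_s).$$
On the other hand, $g_i\ge D_{si}/2+\langle x-\mu_s,u_{si}\rangle$. By Fact 1.2,
$$\int_{V_i}g_if_s\ge\tfrac12p_{si}D_{si}-\sigma p_{si}(2+\ln(1/p_{si})).$$
Since $\sum_ip_{si}\ln(1/p_{si})\le\ln m$, the sum in the lemma is at most $2\sigma(2/w_s+3+\ln m)\le\Lambda_s-\sigma$.

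Now suppose $i$ owns $s$. Fix $j\ne i$ and let $b=(\nu_i+\nu_j)/2$. The halfspace $\langle x-b,n_{ij}\rangle\le0$ contains $V_i$, so it has $f_s$-mass above $1/2$. By the median bound in Fact 1.2, $\langle\mu_s-b,n_{ij}\rangle\le\sigma/2$. Hence
$$D_{si}^2-D_{sj}^2=2\ell_{ij}\langle\mu_s-b,n_{ij}\rangle\le\sigma(D_{si}+D_{sj}),$$
so $D_{si}\le D_{sj}+\sigma$. Finally, $(1-p_{si})D_{si}\le\sum_{j\ne i}p_{sj}(D_{sj}+\sigma)\le\Lambda_s$. ∎

For Lemma 3.3 we need to remove the weights $1/\ell_{ij}$ from $H_i$. We do so by projecting twice.

**Lemma 3.4 (Main Lemma).** *Let $v_1,\dots,v_k$ have norm at most 1 and span a subspace of dimension $q$. Then*
$$\sum_sw_s\int_{\partial V_i}|\langle x-\nu_i,v_s\rangle|f_s\le2\sqrt{qm}\,Q_i .$$

*Proof.* Let $\Pi$ project onto the span of the $v_s$, and let $\Pi'$ project onto the span of $\{n_{ij}\}_{j\ne i}$. On $F_{ij}$ we have $\langle x-\nu_i,n_{ij}\rangle=\ell_{ij}/2$, and hence $1\le2\|\Pi'(x-\nu_i)\|/\ell_{ij}$. The left side is therefore at most
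$$2\sum_{j\ne i}\frac1{\ell_{ij}}\int_{F_{ij}}\|\Pi(x-\nu_i)\|\,\|\Pi'(x-\nu_i)\|\,f\ \le\ 2\sqrt{\operatorname{tr}(\Pi H_i)\operatorname{tr}(\Pi'H_i)},$$
by Cauchy–Schwarz. The projections have ranks at most $q$ and $m$, so the traces are at most $qQ_i$ and $mQ_i$. ∎

**Proof of Lemma 3.3.** Fix a unit vector $v$ and write $y(x)=\langle x-\nu_i,v\rangle$. Then
$$\sum_{s\in O_i}w_s\langle\mu_s-\nu_i,v\rangle=\int_{V_i}yf+\sum_{s\in O_i}w_s\int_{\mathbb R^d\setminus V_i}yf_s-\sum_{s\notin O_i}w_s\int_{V_i}yf_s .$$
The first term is at most $\gamma\sigma$. To each remaining integral apply Fact 1.3 with $g=|y|$. The gradient terms total at most $\sigma\sum_sw_s\min\{p_{si},1-p_{si}\}\le\sigma P_i$. The boundary terms total at most $2\sigma\sqrt m\,Q_i$, by Lemma 3.4 with $q=1$. This proves (2).

For $s\notin O_i$, write $D_{si}=\langle x-\nu_i,u_{si}\rangle-\langle x-\mu_s,u_{si}\rangle$ and integrate over $V_i$. Facts 1.2 and 1.3 give
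$$p_{si}D_{si}\le\sigma\int_{\partial V_i}|\langle x-\nu_i,u_{si}\rangle|f_s+\sigma p_{si}+\sigma p_{si}(2+\ln(1/p_{si})).$$
Under the support assumption, the last term may be replaced by $rp_{si}$. Now sum with weights $w_s$. Lemma 3.4 with $q\le k$ bounds the boundary terms, and concavity gives $\sum_sw_sp_{si}\ln(1/p_{si})\le P_i\ln(1/P_i)$. This proves (3). ∎

**Proof of Theorem 3.1.** We have $1/w_s\le\rho K$, $\ln m\le K$, $K\ge2$ and $\sqrt m\le K/\sqrt2$. In particular $\Lambda_s\le10\rho\sigma K\le\Lambda$. By separation, at most one mean lies within $2\Lambda$ of any center.

*Locating the centers.* Call center $i$ *substantial* if $P_i\ge\max\{\gamma,e^{-\Lambda/(2\sigma)}\}$. In that case $Q_i\le2P_i$, and (3) gives
$$\sum_{s\notin O_i}w_sp_{si}D_{si}\le(4\sigma K+3\sigma+\Lambda/2)P_i\le\Lambda P_i.\tag{5}$$
So a substantial center that owns nothing is within $\Lambda$ of some mean.

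A center that owns a cluster has $P_i>w_{\min}/2\ge1/(2\rho k)$, so it is substantial. By (5) and Markov's inequality, the clusters outside $O_i$ that are further than $2\Lambda$ contribute at most $P_i/2$ to its mass. At most one other cluster lies outside $O_i$, and it contributes at most $w_{\max}/2$. Therefore
$$P_i\le2w(O_i)+w_{\max}\le3\rho\,w(O_i).\tag{6}$$
By (2), $\|\nu_i-\mu(O_i)\|\le18\rho\sigma\sqrt m\le\Lambda$.

Call a center *wide* if it owns at least two clusters. Call it *narrow* if it is not wide and lies within $\Lambda$ of some mean. We have shown that every substantial center is wide or narrow. We have also shown that a center owning exactly one cluster lies within $\Lambda$ of that cluster's mean.

*Forming the groups.* Each cluster that has narrow centers within $\Lambda$ of its mean forms a many-fit-one group with them. Consider any other cluster $s$.

- If $s$ has an owner, that owner must be wide. We assign $s$ to it.
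- If $s$ has no owner, Lemma 3.2 gives a center within $\Lambda$ of $\mu_s$. This center must be wide, and we assign $s$ to it.

Let $T_i$ be the set of clusters assigned to the wide center $i$. In both cases $(1-p_{si})D_{si}\le\Lambda$.

*Checking the wide centers.* A cluster in $T_i\setminus O_i$ is within $\Lambda$ of $\nu_i$. A cluster in $O_i\setminus T_i$ is within $\Lambda$ of a narrow center, so by Lemma 3.2 it is within $\Lambda+\sigma\le2\Lambda$ of $\nu_i$. Thus $T_i$ and $O_i$ differ in at most one cluster. In particular $T_i\ne\emptyset$, and (6) gives $P_i\le2w(T_i)+3w_{\max}\le5\rho\,w(T_i)$. By (2),
$$\|\nu_i-\mu(T_i)\|\le\frac{6\sigma\sqrt m\,P_i+2\Lambda w_{\max}}{w(T_i)}\le30\rho\sigma\sqrt m+\frac{2\rho\Lambda}{|T_i|}\le4\rho\Lambda .$$
If $|T_i|=1$, the two clusters in $O_i$ would be within $4\rho\Lambda+2\Lambda<\Delta$ of each other. So $|T_i|\ge2$. ∎

## 4 Part II of the Analysis

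We now drop the separation assumption. For $0<\epsilon\le1/2$, call cluster $s$ *$(\epsilon,R)$-split* if $D_{si}\ge R$ and $p_{si}\le1-\epsilon$ for every $i$. Lemma 3.2 rules out such a cluster when $\epsilon R>\Lambda_s$. The next theorem counts them for smaller $R$.

**Theorem 4.1.** *Let $\nu$ be $\gamma$-stable, put $\tau=\sigma(2+\ln(8m^2/\epsilon))$, and suppose*
$$R\ge\max\Big\{2\tau,\ 11\sqrt{\sigma\tau/(\epsilon w_{\min})}\Big\}.$$
*Then the set $S$ of $(\epsilon,R)$-split clusters satisfies*
$$\sum_{s\in S}w_s^2\le\Big(\frac{40\sigma}{\epsilon R}\Big)^2 .$$

For equal weights, $m=k$ and constant $\epsilon$, this says that $|S|=O((k\sigma/R)^2)$ once $R\ge C\sigma\sqrt{k\log k}$. Taking $R=\Delta/4$ gives the $O(1/c^2)$ fraction stated in the introduction.

As in Part II of [AS12], we restrict attention to a core of each cluster. For $s\in S$, let $\psi_s(x)$ be the maximum of $\langle x-\mu_s,v\rangle$ over all $v$ of the form $\pm u_{si}$ or $n_{ij}$. There are at most $2m^2$ such directions. Define
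$$\chi_s=\min\{1,(\tau-\psi_s)_+/\sigma\},\qquad B_s=w_s\sum_i\int_{\partial V_i}\chi_sf_s .$$
So $B_s$ measures the boundary that passes through the core. We bound it from both sides.

**Lemma 4.2.** *For $s\in S$, we have $B_s\ge\epsilon w_s/(2\sigma)$.*

**Lemma 4.3.** *If $R\ge2\tau$, then $\sum_{s\in S}B_s^2\le192/R^2+1536\,|S|\,\tau^2/R^4$.*

**Proof of Lemma 4.2.** By Fact 1.2 and Markov's inequality, each linear form in $\psi_s$ exceeds $\tau-\sigma$ with probability at most $e^{-(\tau-2\sigma)/\sigma}=\epsilon/(8m^2)$. So $\chi_s=1$ outside a set of $f_s$-mass at most $\epsilon/4$, and $\sigma\int\|\nabla\chi_s\|f_s\le\epsilon/4$.

The cells of the centers that do not own $s$ have total $f_s$-mass at least $\epsilon$. Summing Fact 1.3 over these cells with $g=\chi_s$ gives $3\epsilon/4\le\epsilon/4+\sigma B_s/w_s$. ∎

**Proof of Lemma 4.3.** Put
$$a_{sij}=\frac{w_s}{\ell_{ij}}\int_{F_{ij}}\chi_sf_s,\qquad a_{si}=\sum_{j\ne i}a_{sij}.$$
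Note that $a_{sij}=a_{sji}$. We project $H_i$ onto two lines.

First, wherever $\chi_s>0$ we have $\langle x-\nu_i,u_{si}\rangle\ge R-\tau\ge R/2$. Since $u_{si}^TH_iu_{si}\le Q_i$,
$$a_{si}\le4Q_i/R^2.\tag{7}$$

Second, let $z_{sij}=(|\langle\mu_s-\nu_i,n_{ij}\rangle|-\tau)_+$. Wherever $\chi_s>0$ we have $|\langle x-\nu_i,n_{ij}\rangle|\ge z_{sij}$. The direction $n_{ij}$ does not depend on $s$, so
$$\sum_{s\in S}a_{si}z_{sij}^2\le n_{ij}^TH_in_{ij}\le Q_i.\tag{8}$$
Also $\ell_{ij}=\langle\mu_s-\nu_i,n_{ij}\rangle+\langle\mu_s-\nu_j,n_{ji}\rangle\le z_{sij}+z_{sji}+2\tau$.

Let $\bar\nu_s$ be the average of the centers with weights $a_{si}$. By the triangle inequality,
$$B_s=\sum_{i\ne j}a_{sij}\ell_{ij}\le2\sum_ia_{si}\|\nu_i-\bar\nu_s\|,$$
where sums over $i\ne j$ run over ordered pairs. Cauchy–Schwarz and the pairwise formula for a variance now give
$$B_s^2\le4\Big(\sum_ia_{si}\Big)\sum_ia_{si}\|\nu_i-\bar\nu_s\|^2=2\sum_{i\ne j}a_{si}a_{sj}\ell_{ij}^2\le6\sum_{i\ne j}a_{si}a_{sj}\big(z_{sij}^2+z_{sji}^2+4\tau^2\big).$$

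For a fixed pair $(i,j)$, (7) and (8) give $\sum_sa_{si}a_{sj}z_{sij}^2\le4Q_iQ_j/R^2$. Summed over all pairs this is at most $16/R^2$, and the same holds for $z_{sji}$. For each $s$, (7) gives $\sum_{i\ne j}a_{si}a_{sj}\le64/R^4$. Adding these bounds proves the lemma. ∎

**Proof of Theorem 4.1.** The assumption on $R$ gives $1536\tau^2/R^4\le\epsilon^2w_{\min}^2/(8\sigma^2)$. By the two lemmas,
$$\sum_{s\in S}\frac{\epsilon^2w_s^2}{4\sigma^2}\le\frac{192}{R^2}+\sum_{s\in S}\frac{\epsilon^2w_s^2}{8\sigma^2}.$$
Hence $\sum_{s\in S}w_s^2\le1536\,\sigma^2/(\epsilon R)^2$. ∎

## 5 Lower Bounds

In this section all clusters have the form $N(\mu_s,I)$ and equal weights. Thus $\sigma=\sqrt{\pi/2}$ and $\rho=1$.

**Theorem 5.1.** *Let $N\ge2$ and $k>16N$, with $k-N$ odd, and put $L=(k-1)/(4\sqrt N)$. There is a mixture of $k$ Gaussians with $\Delta\ge L$, and a local minimum with $k$ centers, in which $N$ clusters are $(1/3,L/2)$-split.*

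This matches Theorem 4.1 up to a constant factor. With $N$ close to $k/16$, a constant fraction of the clusters are split at separation about $\sqrt k$.

With $N=2$, the conclusion of Theorem 3.1 fails for $\Lambda=L/8=\Omega(k)$, although $\Delta\ge8\Lambda$. Indeed, a split cluster has no center within $\Lambda$, and it has $(1-p_{si})D_{si}\ge L/6>\Lambda$ for every $i$.

The second example concerns locations alone, as in the formulation of [QZC22].

**Theorem 5.2.** *For all large $k$ there are a number $L=\Omega(k/\sqrt{\log k})$, a mixture of $k$ Gaussians with $\Delta\ge L$, a local minimum with $k$ centers, and a cluster $s$ with the following property. For every set $T$ of clusters containing $s$, every center is at distance at least $L/4$ from $\mu(T)$.*

Both proofs use a near-converse of Fact 1.1.

**Proposition 5.3.** *Consider a mixture of $k-1$ Gaussians and a tuple $\nu$ of $m'<k$ distinct centers. Suppose each $\nu_i$ is the centroid of its cell and $\|H_i\|<P_i/2$. Add a $k$-th Gaussian with mean $z$. For large $\|z\|$, the new cost has a local minimum with $k$ distinct centers. As $\|z\|\to\infty$, the first $m'$ of them tend to $\nu$, and the others stay within bounded distance of $z$.*

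*Proof.* For a Gaussian mixture, $\Phi$ is twice differentiable at tuples of distinct centers [Pol82]. Half of its Hessian is the quadratic form
$$\sum_iP_i\|v_i\|^2-\sum_{i<j}\frac1{\ell_{ij}}\int_{F_{ij}}\big(\langle x-\nu_i,v_i\rangle-\langle x-\nu_j,v_j\rangle\big)^2f .$$
This is at least $\sum_i(P_i-2\|H_i\|)\|v_i\|^2$. The gradient vanishes, so $\nu$ is the unique minimizer of $\Phi$ on a small closed ball $U$ around it.

Let $\Phi_0$ be the cost of $N(0,I)$ with $k-m'$ centers. Its global minimizers form a nonempty compact set, and each has distinct centers [GL00, Section 4]. Let $W$ be a closed ball containing this set in its interior.

Measure the last $k-m'$ centers relative to $z$. On $U\times W$ the new cost converges uniformly to $((k-1)\Phi+\Phi_0)/k$. Its minimizers on $U\times W$ therefore approach those of the limit. For large $\|z\|$ they are interior points with distinct centers. ∎

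**Proof of Theorem 5.1.** Put $k'=k-1$ and $h=k'/(4N)\ge4$, so that $L^2=k'h/4$.

By a simplex of size $q\ge2$ we mean the $q$ points $L(e_j-\frac1q\sum_{l=1}^qe_l)$. They sum to zero, have norm at least $L/\sqrt2$, and are $\sqrt2L$ apart. The sum of their outer products has spectral norm $L^2$.

Take three simplices, of sizes $N$, $(k'-N)/2$ and $(k'-N)/2$. Place them in mutually orthogonal subspaces, all orthogonal to a unit vector $e_0$. Shift the second by $he_0$ and the third by $-he_0$. These are the $k'$ means, and they are at least $L$ apart.

The centroids of the halfspaces $\{\pm x_0>0\}$ are $\pm ae_0$, where $a=\mathbb E|x_0|\in[h/2,2h]$. Take these as the two centers. Their cells are the two halfspaces, each of mass $1/2$.

Let $\varphi$ be the standard normal density. The density of $x_0$ at zero is
$$\varphi_0\le0.4N/k'+\varphi(h)\le0.2/h .$$
Each boundary matrix is block diagonal with respect to $e_0$ and $e_0^\perp$, because each simplex sums to zero. Its entry along $e_0$ is $a\varphi_0/2\le0.2$. On $e_0^\perp$ its norm is at most
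$$\frac{\varphi_0+0.4L^2/k'}{2a}\le\frac{0.2}{h^2}+0.1\le0.2 .$$
Both are below $1/4$, so Proposition 5.3 applies.

The $N$ clusters of the first simplex are cut exactly in half, and lie at distance at least $L/\sqrt2$ from both centers. For large $\|z\|$ they are $(1/3,L/2)$-split in the new local minimum. ∎

**Proof of Theorem 5.2.** Put $t=k-2$ and $L=ct/\sqrt{\ln t}$, for a small constant $c>0$. In $\mathbb R^t$ take the $t+1$ means $0,Le_1,\dots,Le_t$. Let $\nu_i$ be the centroid of $C_i=\{x:x_i=\max_jx_j\}$, which has mass $1/t$. By Jensen's inequality and symmetry,
$$\|\nu_i-Le_i\|^2\le\mathbb E\min_j\|x-Le_j\|^2\le t+L^2/(t+1)=o(L^2).$$
Symmetry also gives $\nu_i=\alpha e_i+\beta\mathbf 1$, so $\alpha=(1+o(1))L$. Hence $V_i=C_i$, $\ell_{ij}\ge L$ and $\|\nu_i\|\le2L$. We bound $\operatorname{tr}H_i$.

Every facet is at distance at least $L/\sqrt2$ from each $Le_j$. On the facets, the density of that cluster is therefore at most $e^{-L^2/8}(2\pi)^{-t/2}e^{-\|x-Le_j\|^2/4}$. Integrating over the $t-1$ hyperplanes bounding $C_i$, these clusters contribute $O(tL\,2^{t/2}e^{-L^2/8})=o(1/t)$.

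Let $f_0$ be the density of $N(0,I)$, and put $g=8L^2+2\|x\|^2\ge\|x-\nu_i\|^2$. Every outward normal of $C_i$ has $i$-th coordinate $-1/\sqrt2$. The divergence theorem for the field $gf_0e_i$, followed by Cauchy–Schwarz, gives
$$\int_{\partial C_i}gf_0=\sqrt2\int_{C_i}x_i(g-4)f_0=\frac{\sqrt2}{t}\,\mathbb E_{f_0}\big[(g-4)\max_jx_j\big]=O\Big(\frac{L^2\sqrt{\ln t}}t\Big).$$
So the cluster at the origin contributes $O(L\sqrt{\ln t}/t^2)=O(c/t)$. For small $c$ and large $t$ we get $\|H_i\|<1/(2t)$, and Proposition 5.3 applies.

Let $s$ be the cluster at the origin, and let $T\ni s$. If $T$ omits the added cluster, every coordinate of $\mu(T)$ is at most $L/2$. Each of the first $t$ centers has a coordinate above $3L/4$, and the other two centers are far away. If $T$ contains the added cluster, then $\mu(T)$ stays within bounded distance of $z/|T|$, with $2\le|T|\le k$. It is then far from all centers once $\|z\|$ is large. ∎

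## 6 Applications

In the first three paragraphs we take equal weights and $m=k$.

**Mixtures of Gaussians.** Suppose the covariances are nonsingular and have norm at most $\sigma_{\max}^2$. The Gaussian isoperimetric inequality gives (1) with $\sigma=\sqrt{\pi/2}\,\sigma_{\max}$. So Theorem 3.1 describes all local minima once $\Delta\ge161\,k\sigma_{\max}$, in any dimension.

**The stochastic ball model.** For $d\ge2$, the uniform distribution on a ball of radius $r$ satisfies our assumptions with $\sigma=O(r/\sqrt d)$ [Sod08]. A separation of $O(kr/\sqrt d)$ therefore suffices. When $d\gg k^2$, the balls may overlap.

If also $\Lambda\ge2r$, the last statement of Lemma 3.3 gives (5) for every center of a local minimum with $P_i>0$. Every center that serves any mass then belongs to a group. This eliminates the nonempty "almost-empty" cells allowed in [QZC22].

**Log-concave mixtures.** For $d\ge2$, a continuous log-concave density with covariance $\Sigma$ satisfies (1) with $\sigma=O(\sqrt{\|\Sigma\|\log d})$ [Kla23]. Theorems 3.1 and 4.1 apply with this value.

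**Finite samples.** Let $\Phi_n$ be the average cost over $n$ independent draws from $f$. We consider tuples that are optimal within a fixed radius $\delta$.

**Theorem 6.1.** *Let $B^2\ge\mathbb E\|x\|^2$, let $0<\delta\le\sigma$, and let $0<\gamma\le\min\{1/m,w_{\min}/2\}$. If $n>(12mB^2/(\alpha\gamma\delta^2))^2$, the following holds with probability at least $1-\alpha$. Let $\nu^0$ be any tuple of distinct centers, each of norm at most $B-\delta$, that minimizes $\Phi_n$ on the ball $\|\nu-\nu^0\|\le\delta$. Then $\nu^0$ is within $\delta$ of a $\gamma$-stable tuple.*

In particular, under the separation of Theorem 3.1, its groups and location bounds hold for $\nu^0$ with an additional error $\delta$.

*Proof.* We use the symmetrization argument of [BDL08]. The functions $x\mapsto\|a\|^2-2\langle x,a\rangle$ with $\|a\|\le B$ have Rademacher complexity at most $3B^2/\sqrt n$. By the identity $2\min\{b,b'\}=b+b'-|b-b'|$ and the contraction principle, minima of $m$ such functions have complexity at most $3mB^2/\sqrt n$.

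The remaining term $\|x\|^2$ of the cost does not depend on the centers. So the oscillation $\eta=\sup(\Phi_n-\Phi)-\inf(\Phi_n-\Phi)$, over centers of norm at most $B$, has expectation at most $12mB^2/\sqrt n$. By Markov's inequality, $\eta<\gamma\delta^2$ with probability at least $1-\alpha$.

Let $\nu$ minimize $\Phi(\cdot)+\gamma\|\cdot-\nu^0\|^2$ on the $\delta$-ball. Then
$$\gamma\|\nu-\nu^0\|^2\le\Phi(\nu^0)-\Phi(\nu)\le\eta<\gamma\delta^2,$$
so $\nu$ is an interior point. If two of its centers coincided, one of them would differ from its position in $\nu^0$. Moving it back would lower the penalty without raising $\Phi$. So the centers are distinct, and Fact 1.1 applies. ∎

## 7 An Open Problem

Our count of split clusters is tight for $R\ge C\sigma\sqrt{k\log k}$, and a constant fraction of the clusters can be split at $R$ of order $\sigma\sqrt k$. We do not know what happens in between. Does the bound $O((k\sigma/R)^2)$ hold for Gaussians throughout this range? The logarithm enters only through the core $\chi_s$, which controls all $O(m^2)$ directions at once. For Gaussians, a cell of small mass has a larger boundary than (1) guarantees. It may be possible to use this surplus to pay for a separate core in each cell.

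## A Some Basic Lemmas

**Proof of Fact 1.1.** Fix $i$ and a unit vector $v$. Put
$$y(x)=\langle x-\nu_i,v\rangle,\qquad h(x)=\min_{j\ne i}\|x-\nu_j\|^2-\|x-\nu_i\|^2,\qquad\delta_t=2ty-t^2 .$$
Moving $\nu_i$ to $\nu_i+tv$ lowers $\Phi$ by
$$\int\big[(h+\delta_t)_+-h_+\big]f=2t\int_{V_i}yf-t^2P_i+E(t),$$
where
$$E(t)=\int_{\{h\delta_t<0\}}(|\delta_t|-|h|)_+f\ \ge0 .$$
For small $|t|$, this decrease is at most the increase in the penalty, which is $\gamma(2t\langle\nu_i-\nu_i^0,v\rangle+t^2)$. Using both signs of $t$, we get $\int_{V_i}yf=\gamma\langle\nu_i-\nu_i^0,v\rangle$. This gives the first stability condition. It follows that $E(t)\le t^2Q_i$.

Choose compact sets $F'_j\subset F_{ij}$. For small $\eta$, the prisms $\{b+zn_{ij}:b\in F'_j,\ |z|<\eta\}$ are disjoint, and $h=-2\ell_{ij}z$ on the $j$-th one. Substitute $z=t\zeta$ and let $t\downarrow0$. Since $f$ is continuous at almost every $b\in F'_j$, Fatou's lemma gives
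$$Q_i\ge\sum_j\int_{F'_j}f(b)\int_0^{|y(b)|/\ell_{ij}}\big(2|y(b)|-2\ell_{ij}\zeta\big)\,d\zeta\,db=\sum_j\frac1{\ell_{ij}}\int_{F'_j}y^2f .$$
Letting each $F'_j$ increase to $F_{ij}$ yields $v^TH_iv\le Q_i$. ∎

**Proof of Fact 1.2.** Let $a$ be a median of $\psi$, and put $T(t)=\mathbb E(\psi-a-t)_+$ for $t\ge0$. By (1),
$$T(t)\le\sigma\Pr[\psi>a+t]=-\sigma T'(t).$$
So $T(0)\le\sigma/2$ and $T(t)\le(\sigma/2)e^{-t/\sigma}$. Since $\mathbb E\psi=0$, we have $-a\le T(0)\le\sigma/2$. The same argument for $-\psi$ gives $a\le\sigma/2$.

For $t\ge\sigma$, it follows that $\mathbb E(\psi-t)_+=T(t-a)\le\sigma e^{-t/\sigma}$. Hence $\int_U\psi f_s\le pt+\sigma e^{-t/\sigma}$. Take $t=\sigma(1+\ln(1/p))$, and repeat for $-\psi$. ∎

**Proof of Fact 1.3.** We may assume that $g$ has compact support, by replacing it with $\min\{g,(M-\|x\|)_+\}$ and letting $M\to\infty$ at the end. Put
$$\zeta_\eta(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus V_i)/\eta\}.$$
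Apply (1) to $g\zeta_\eta$ if $s\notin O_i$, and to $g(1-\zeta_\eta)$ otherwise. In the second case $1-p_{si}<1/2$, so (1) applies for all small $\eta$.

As $\eta\to0$, the left side tends to $\int_Ugf_s$, and the term containing $\nabla g$ tends to $\sigma\int_U\|\nabla g\|f_s$. The term containing $\nabla\zeta_\eta$ is at most $\sigma/\eta$ times the integral of $gf_s$ over the points of $V_i$ within $\eta$ of its boundary. These points are covered by prisms of height $\eta$ over the facets. By bounded convergence, the upper limit of this term is at most $\sigma\int_{\partial V_i}gf_s$. ∎
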